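\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\eps}{\varepsilon}

\title{Exact Memory Exponents of Lumped Markov Chains and the Order Selected by BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging states of a finite Markov chain usually produces a process of infinite order, so that an order estimator has no true value to converge to. We determine what the estimator does instead. For every function of a stationary finite Markov chain that has infinite order, we prove that the conditional entropies approach the entropy rate with an exact exponent: $h_k-h=e^{-\gamma k+o(k)}$, where $0<\gamma<\infty$. No positivity is assumed. We then consider geometrically $\phi$-mixing processes whose nonzero word probabilities decay at most exponentially. For these, almost surely, the BIC order equals a deterministic oracle order outside a set of sample sizes of logarithmic density zero. Consequently, for an infinite-order lumping of an irreducible aperiodic chain onto $m$ symbols, the BIC order is almost surely asymptotic to $\log n/(\gamma+\log m)$. The same law holds for every penalty per parameter that tends to infinity and is $n^{o(1)}$.
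\end{abstract}

\section{Introduction}

Let $\mathbb{X}=\{X_t\}_{t\in\mathbb Z}$ be a stationary process with values in a finite set $E$, $|E|=m\ge2$. Its order is the least $k\ge0$ such that
$$P(X_0=\cdot\mid X_{-1},X_{-2},\dots)=P(X_0=\cdot\mid X_{-1},\dots,X_{-k})\quad\text{a.s.},$$
and it is infinite when there is no such $k$. We call $\mathbb X$ a \emph{lumped chain} if $X_t=\Phi(S_t)$ for a stationary Markov chain $\{S_t\}$ with finitely many states. These are the finite hidden Markov processes. They arise whenever categories are pooled, symbols are misread or observations are lost at random, and their order is typically infinite.

Inference on the order began with the tests of Bartlett \cite{Bartlett} and Anderson \& Goodman \cite{AG}. Tong \cite{Tong} brought Akaike's criterion AIC to the problem, and Katz \cite{Katz} showed that it is inconsistent. Strong consistency was proved for BIC, without a bound on the order, by Csisz\'ar \& Shields \cite{CS}, and for the smaller EDC penalties by Zhao, Dorea \& Gon\c{c}alves \cite{Zhao}; see also van Handel \cite{vH}. Baigorri, Gon\c{c}alves \& Resende \cite{BGR} based an estimator on \emph{dependency levels}, the $\chi^2$-divergences of the tables formed by the symbols on either side of a word. They also raised the matter of how long a sample must be to reveal an order as large as $k$, and proposed $m^{k+1}$ as a working rule.

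Much less is known when the order is infinite. The closest work is that of Talata \cite{Talata}, on weakly non-null processes. Under two-sided exponential bounds on the continuity rate, with fast enough decay, he placed the BIC order between two multiples of $\log n$. He also introduced the oracle order, in which the true entropies replace the empirical ones. He showed that the ratio of the estimator to the oracle tends to one in probability when the continuity rate decays faster than exponentially and the penalty per parameter is $n^a$, $1/2<a<1$. This excludes BIC. For autoregressions fitted to ARMA data, by contrast, the selected order has long been known to obey an exact logarithmic law (Hannan \& Kavalieris \cite{HK}).

Such a law requires the exact rate at which $h_k=H(X_0\mid X_{-k}^{-1})$ approaches the entropy rate $h$. Exponential upper bounds go back to Birch \cite{Birch} for positive transition matrices, and Travers \cite{Travers} extended them to path-mergeable models. B\'eal et al.\ \cite{Beal} bound the order when it is finite. We know of no earlier proof that an exact rate exists for general lumped chains.

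In this paper we prove three things.
\begin{enumerate}
\item For every lumped chain of infinite order, the limit $\gamma=-\lim k^{-1}\log(h_k-h)$ exists in $(0,\infty)$. The $\chi^2$ dependency levels have an exponent too, which may be smaller (Theorem~\ref{exponent}).
\item Assume geometric $\phi$-mixing and an exponential lower bound on the nonzero word probabilities. Then the BIC order eventually lies between the oracle orders for $1-\eps$ and $1+\eps$ times the sample size, almost surely (Theorem~\ref{oracle}). Hence it equals the oracle for most $n$.
\item For an infinite-order lumping of an irreducible aperiodic chain, the BIC order $\hk_n$ satisfies
$$\frac{\hk_n}{\log n}\longrightarrow\frac1{\gamma+\log m}\quad\text{a.s.},$$
and so does the order selected with a $\log\log n$ penalty (Theorem~\ref{law}). The sample size at which these estimators reach order $k$ is therefore $(me^{\gamma})^{k+o(k)}$.
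\end{enumerate}
For AIC we obtain only the lower bound in the last statement.

The main difficulty is the existence of $\gamma$. A dependency level is a sum of quotients of matrix products. The numerators are subject to cancellation and the denominators to patterns of zeros, so the usual subadditivity arguments do not apply. We show that a large sum at one length can be reproduced near every much greater length. The proof combines two known devices: the factorization forests of Simon \cite{Simon}, used in a related way for distance automata by Colcombet \& Daviaud \cite{CD}, and short connecting words, used for irreducible matrix products by Feng \cite{Feng}.

Section~2 defines the dependency levels. Section~3 treats lumped chains and their exponents, and Section~4 treats the estimators. Section~5 contains examples in which the exponents can be computed.

\section{Entropy and Dependency Levels}

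\subsection{Definitions and Notations}

Logarithms are natural. We write $P(w)$ for the probability of a word $w$, $|w|$ for its length, and $p(j\mid a)=P(aj)/P(a)$. The letter $C$ denotes a constant, at least $1$, whose value may change from line to line.

For a word $a$ with $P(a)>0$, the observed and expected tables of \cite{BGR} have the population versions
$$\mathbf O_a(i,j)=P(iaj),\qquad \mathbf E_a(i,j)=\frac{P(ia)P(aj)}{P(a)},\qquad i,j\in E.$$

\begin{definition}
The dependency levels across words of length $\eta$ are
$$I_\eta=\sum\mathbf O_a\log\frac{\mathbf O_a}{\mathbf E_a},\qquad
\Delta_\eta=\sum\frac{(\mathbf O_a-\mathbf E_a)^2}{\mathbf E_a},\qquad
T_\eta=\sum\frac{(\mathbf O_a-\mathbf E_a)^2}{\mathbf O_a+\mathbf E_a},$$
where the sums run over $a\in E^\eta$ and the cells $(i,j)$ with $\mathbf E_a(i,j)>0$.
\end{definition}

Thus $I_\eta=h_\eta-h_{\eta+1}$, so that
\begin{equation}\label{tail}
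h_k-h=\sum_{\eta\ge k}I_\eta .
\end{equation}
The order is infinite exactly when infinitely many $I_\eta$ are positive. Since $\mathbf O_a(i,j)\le P(aj)$, the word $a$ contributes at most $(m-1)P(a)$ to $\Delta_\eta$. Hence $T_\eta\le\Delta_\eta\le m-1$.

In terms of the determinants $D_{ij}(a)=P(iaj)P(a)-P(ia)P(aj)$,
\begin{equation}\label{quot}
\begin{aligned}
\Delta_\eta&=\sum_{i,j}\sum_{|a|=\eta}\frac{D_{ij}(a)^2}{P(a)P(ia)P(aj)},\\
T_\eta&=\sum_{i,j}\sum_{|a|=\eta}\frac{D_{ij}(a)^2}{P(a)^2P(iaj)+P(a)P(ia)P(aj)} .
\end{aligned}
\end{equation}
Terms with $D_{ij}(a)=0$ are omitted. In the others the denominators are positive.

We shall use two conditions.
\begin{itemize}
\item[(L)] There is $\tau<\infty$ such that $P(w)\ge e^{-\tau|w|}$ whenever $P(w)>0$.
\item[(M)] The coefficients $\phi(j)=\sup|P(B\mid A)-P(B)|$ decay geometrically. The supremum is over $A\in\sigma(X_t,\,t\le0)$ with $P(A)>0$ and $B\in\sigma(X_t,\,t\ge j)$.
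\end{itemize}
Every lumped chain satisfies (L), and it satisfies (M) if $\{S_t\}$ is irreducible and aperiodic.

\subsection{Comparison of Divergences}

Put $\psi(x)=x\log x-x+1$.

\begin{lemma}\label{compare}
Let $\mu,\nu$ be probability vectors with $\mu\le e^{b}\nu$, $b\ge1$. Let $I=\sum\mu\log(\mu/\nu)$ and $T=\sum(\mu-\nu)^2/(\mu+\nu)$. Then, with an absolute constant $C$,
$$T/C\le I\le CbT,\qquad \sum\mu\log^2(\mu/\nu)\le CbI .$$
\end{lemma}

\begin{proof}
On $[0,\infty)$ the ratio of $\psi(x)$ to $(1+\log^+x)(x-1)^2/(x+1)$ is bounded away from $0$ and $\infty$, and $x\log^2x\le C(1+\log^+x)\psi(x)$. Both facts follow from continuity and the behaviour at $0$, $1$ and $\infty$. Take $x=\mu/\nu$ and sum against $\nu$.
\end{proof}

Under (L) we have $\mathbf O_a\le e^{\tau(\eta+1)}\mathbf E_a$, and therefore
\begin{equation}\label{IT}
T_\eta/C\le I_\eta\le C(\eta+1)T_\eta .
\end{equation}

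\section{Lumped Markov Chains}

A real function on words is \emph{rational} if it has the form $f(w)=\mathbf aB_w\mathbf b$, where $\mathbf a$ is a row vector, $\mathbf b$ is a column vector and $B_{x_1\dots x_n}=B_{x_1}\cdots B_{x_n}$ is a product of square matrices. It is \emph{positively rational} if all entries can be chosen nonnegative. Both classes are closed under sums, under pointwise products (take Kronecker products), and under $f\mapsto f(u\,\cdot\,v)$ for fixed words $u,v$.

For a lumped chain, $P$ is positively rational: the matrix of the symbol $x$ has entries $P(S_1=s'\mid S_0=s)\,1\{\Phi(s')=x\}$. So each inner sum in (\ref{quot}) has the form
\begin{equation}\label{F}
F_n=\sum_{|w|=n,\ f(w)\ne0}\frac{f(w)^2}{g(w)},
\end{equation}
where $f$ is rational, $g$ is positively rational, and $g(w)>0$ whenever $f(w)\neq0$.

In Sections 3.1 and 3.2 we study an arbitrary sum of this kind. Fix representations
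$$f(w)=\mathbf aB_w\mathbf b,\qquad g(w)=\mathbf a'M_w\mathbf b',$$
the second one nonnegative. Adding zero rows and columns, we give them the same dimension $d$. In these two sections, $C$ depends only on $m$ and the representations, and $\|\cdot\|$ is the operator norm. The positive entries of $M_w$ lie between $C^{-|w|}$ and $C^{|w|}$.

\subsection{Factorization of Long Words}

The \emph{pattern} $[w]$ is the Boolean matrix that marks the positive entries of $M_w$. Patterns form a finite semigroup, and $[uv]=[u][v]$. An idempotent pattern $e=e^2$ is a transitive relation on $\{1,\dots,d\}$.

Give letters height $0$. Say that a word has height at most $j+1$ if it is a product of one or two words of height at most $j$, or a product of any number of such words that share one idempotent pattern.

\begin{lemma}[Simon \cite{Simon}]\label{simon}
The heights of all nonempty words are bounded by a constant that depends only on the finite semigroup.
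\end{lemma}

\begin{lemma}\label{factor}
For each $\eps\in(0,1)$ there is $n_0\ge1/\eps$ such that every word of length $n\ge n_0$ contains disjoint \emph{segments} of the form $s_0u_1s_1\cdots u_rs_r$, $r\geq1$, with the following properties.
\begin{itemize}
\item[(a)] Within a segment, all the $s_i$ and $u_i$ are nonempty and have the same idempotent pattern.
\item[(b)] The words $u_i$ of all segments, called \emph{pieces}, number at most $\eps n$ and cover at least $(1-\eps)n$ letters.
\item[(c)] The length of a piece is at most $\eps$ times that of its segment.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{$\theta$-run} is a product of nonempty words with one idempotent pattern, each of length at most $\theta$ times the total. We claim that for all $j$ and all $\theta,\delta\in(0,1)$ there is $A\ge1$ such that every word of height at most $j$ and length $n$ contains disjoint $\theta$-runs leaving at most $\delta n+A$ letters uncovered.

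We use induction on $j$. Letters and products of two words are immediate. Consider a product of factors of height at most $j$ with one idempotent pattern. Let $A$ be the constant for $j$, $\theta$ and $\delta'=\delta/4$, and put $\ell_i=(A/\delta')(\theta\delta')^{-i}$. For some $0\le i<\lceil1/(\theta\delta')\rceil$, the factors with length in $[\ell_i,\ell_{i+1})$ have total length at most $\theta\delta'n$. Call a factor long if its length is at least $\ell_i$. The number of long factors is at most
$$\theta\delta'n/\ell_i+n/\ell_{i+1}=2\theta\delta'n/\ell_i .$$
By induction, runs cover all but a fraction $2\delta'$ of each long factor. A maximal stretch of short factors is itself a $\theta$-run if its length is at least $\ell_i/\theta$. The remaining stretches have total length at most $(\ell_i/\theta)(1+2\theta\delta'n/\ell_i)$. So at most $4\delta'n+\ell_i/\theta$ letters are uncovered. Since $i$ is bounded, the claim follows.

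Now take $L=\lceil4/\eps\rceil$ and $\theta=L^{-2}$. By the claim and Lemma~\ref{simon}, $\theta$-runs cover all but $\theta n$ letters when $n$ is large. In a run $x_1\cdots x_R$ of length $\ell$, choose a residue class of indices modulo $L$ whose factors have total length at most $\ell/L$. These factors are the $s_i$, and the groups of $L-1$ factors between them are the pieces. Discard the factors before the first and after the last $s_i$; their total length is at most $2\ell/L$. There are at most $\ell/L$ pieces, each has length at most $\ell/L$, and together they cover at least $(1-3/L)\ell$ letters. The segment has length at least $\ell/2$. This gives (a)--(c).
\end{proof}

\subsection{Exact Growth of Quotient Sums}

For an idempotent pattern $e$, let $\mathcal A_e$ be the complex span of the matrices $B_u$ with $u$ nonempty and $[u]=e$. It is an algebra, possibly without a unit. Fix a finite set $Z_e$ of such words whose matrices span $\mathcal A_e$, and call them \emph{connectors}.

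By Wedderburn's principal theorem \cite{Albert}, $\mathcal A_e$ is a direct sum of vector spaces
$$\mathcal A_e=\mathcal S_1\oplus\dots\oplus\mathcal S_s\oplus\mathcal J .$$
Here the $\mathcal S_i$ are subalgebras isomorphic to full matrix algebras, $\mathcal S_i\mathcal S_j=0$ for $i\ne j$, and $\mathcal J$ is a nilpotent ideal. As the matrices have size $d$, we have $s\le d$ and $\mathcal J^d=0$. Write $B_u^\sigma$ for the component of $B_u$ in the summand $\sigma$.

Let $w$ have length $n\ge n_0(\eps)$ and $f(w)\ne0$. Fix a factorization from Lemma~\ref{factor} and list all its pieces in order:
$$w=v_0u_1v_1\cdots u_qv_q,\qquad q\le\eps n,\qquad e_t=[u_t].$$
Each piece is flanked by words with its own pattern, so
\begin{equation}\label{absorb}
[v_{t-1}]\,e_t=[v_{t-1}],\qquad e_t\,[v_t]=[v_t].
\end{equation}
Splitting each $B_{u_t}$ into components writes $f(w)$ as a sum of at most $(d+1)^q$ terms. Fix one of largest modulus,
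\begin{equation}\label{Omega}
\Omega=\mathbf aB_{v_0}B_{u_1}^{\sigma_1}B_{v_1}\cdots B_{u_q}^{\sigma_q}B_{v_q}\mathbf b\ne0 .
\end{equation}
Call $t$ \emph{active} if $\sigma_t$ is not the nilpotent summand. Let $G$ be the set of active indices and put $\beta_t=\|B_{u_t}^{\sigma_t}\|>0$. Since $\mathcal J$ is an ideal and $\mathcal J^d=0$, each segment has fewer than $d$ inactive pieces. So at most $(d+1)\eps n$ letters lie outside the active pieces, and
\begin{equation}\label{fupper}
|f(w)|\le C^{\eps n}\prod_{t\in G}\beta_t .
\end{equation}

For $t\in G$, let $W_t$ be the set of words $y$ such that
$$|y|=|u_t|,\quad [y]=e_t,\quad M_y\le2M_{u_t}\ \text{entrywise},\quad \beta_t/2\le\|B_y^{\sigma_t}\|\le2\beta_t .$$
It contains $u_t$. Put
$$\Theta(w)=\frac1{g(w)}\prod_{t\in G}|W_t|\,\beta_t^2>0 .$$
Constants written $C_w$ may depend on $w$ and $\eps$, but not on the integer $K$ below.

\begin{lemma}\label{pump}
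For every $K\ge1$,
$$\sum_{(1-C\eps)Kn\,\le\, j\,\le\,(1+C\eps)Kn+n}F_j\ \ge\ C_w^{-1}\big(C^{-\eps n}\,\Theta(w)\big)^K .$$
\end{lemma}

\begin{proof}
We consider words $w'=v_0Y_1v_1\cdots Y_qv_q$. For inactive $t$, the word $Y_t$ is a connector in $Z_{e_t}$. For active $t$,
\begin{equation}\label{Y}
Y_t=z_0y_1z_1\cdots y_Kz_K,\qquad y_i\in W_t,\quad z_i\in Z_{e_t}.
\end{equation}
In both cases $[Y_t]=e_t$. The length of $w'$ lies in the stated range.

\medskip\noindent\textbf{Step I: the numerator.} We show that for every choice of the $y$'s, some choice of connectors gives
\begin{equation}\label{flower}
|f(w')|\ge C_w^{-1}\Big(C^{-\eps n}\prod_{t\in G}\beta_t\Big)^K .
\end{equation}
Fix $t\in G$. Write $\mathcal S$ for the summand $\sigma_t$, $\mathbf 1$ for its unit, and $\beta=\beta_t$. Then
$$x_i:=\mathbf 1B_{y_i}\mathbf 1=a_i+\nu_i,$$
where $a_i\in\mathcal S$, $\beta/2\le\|a_i\|\le2\beta$, $\nu_i\in\mathcal J$ and $\|\nu_i\|\le C_w$.

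For nonzero $a,a'\in\mathcal S$ we have $a\mathcal Sa'\ne0$. By compactness, some $c\in\mathcal S$ of norm one satisfies $\|aca'\|\ge\|a\|\|a'\|/C$. So we can choose $c_1,\dots,c_{K-1}\in\mathcal S$ of norm one, one after another, such that
$$a=a_1c_1a_2\cdots c_{K-1}a_K\quad\text{satisfies}\quad\|a\|\ge(\beta/C)^K .$$
Let $x=x_1c_1x_2\cdots c_{K-1}x_K=a+\nu$, with $\nu\in\mathcal J$. The expansion of $\nu$ has at most $2^K$ terms, and those with $d$ or more factors $\nu_i$ vanish. Hence $\|\nu\|\le C_w(4\beta)^K$.

Using the matrix units of $\mathcal S$ and a largest entry of $a$, we find at most $d$ pairs $p_j,p_j'\in\mathcal S$ with
$$\sum_jp_jap_j'=\mathbf 1,\qquad\sum_j\|p_j\|\|p_j'\|\le C/\|a\| .$$
Then $\sum_jp_jxp_j'=\mathbf 1-R$, where $R\in\mathbf 1\mathcal J\mathbf 1$ and $\|R\|\le C_wC^K$. Since $R^d=0$,
$$B_{u_t}^{\sigma_t}=B_{u_t}^{\sigma_t}(\mathbf 1+R+\dots+R^{d-1})\sum_jp_jxp_j' .$$
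The right side is a sum of at most $d$ products $\zeta_0B_{y_1}\zeta_1\cdots B_{y_K}\zeta_K$, with $\zeta_i\in\mathcal A_{e_t}$ and $\prod_i\|\zeta_i\|\le C_w(C/\beta)^K$. Expand each $\zeta_i$ in the matrices of the connectors. This writes $B_{u_t}^{\sigma_t}$ as a linear combination of the matrices $B_{Y_t}$ from (\ref{Y}), and the moduli of the coefficients sum to at most $C_w(C/\beta_t)^K$.

For inactive $t$, expand $B_{u_t}^{\sigma_t}$ directly in the matrices of the connectors. Substituting into (\ref{Omega}), we write $\Omega$ as a linear combination of values $f(w')$. The moduli of its coefficients sum to at most $C_w\prod_{t\in G}(C/\beta_t)^K$. Since $\Omega\neq0$ does not depend on $K$ or on the $y$'s, and $q\le\eps n$, we obtain (\ref{flower}).

\medskip\noindent\textbf{Step II: the denominator.} We show that every $w'$ satisfies
\begin{equation}\label{gupper}
g(w')\le C_w\big(C^{\eps n}g(w)\big)^K .
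\end{equation}
Assume $g(w')>0$. Expand it as a sum over the matrix indices at the ends of the factors $v$, $z$ and $y$. There are at most $d^{(2K+2)q+2}$ terms. Fix a largest one, and let $i_t,j_t$ be its indices at the beginning and end of $Y_t$.

Call $t$ \emph{steady} if $e_t(j_t,i_t)=1$. If $t<t'$ belong to one segment and $i_t=i_{t'}$, then $t$ is steady. So each segment has at most $d$ unsteady indices, and the corresponding pieces have total length at most $d\eps n$ over all segments.

Let $G'$ be the set of steady active indices. For $t\in G'$, transitivity shows that any two matrix indices met along $Y_t$ are related by $e_t$ in both directions. Among these indices, choose $i_t',j_t'$ maximizing $M_{u_t}(i_t',j_t')$, and call the maximum $\mu_t$. Each factor $y_i$ of $Y_t$ contributes at most $2\mu_t$ to the chosen term. For $t\in G\setminus G'$ it contributes at most $C^{|u_t|}$, and each connector contributes at most $C$. Therefore
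$$g(w')\le C_w\Big(C^{\eps n}\prod_{t\in G'}\mu_t\Big)^K .$$

We now exhibit one term of $g(w)$. Keep the first and last indices of the chosen term. At the ends of $u_t$ use $(i_t',j_t')$ if $t\in G'$, and $(i_t,j_t)$ otherwise. The entries of the $M_{u_t}$ so selected are positive because $[u_t]=[Y_t]=e_t$. Those of the $M_{v_t}$ are positive by (\ref{absorb}). At most $(2d+1)\eps n$ letters lie outside the pieces indexed by $G'$. Hence $g(w)\ge C^{-\eps n}\prod_{t\in G'}\mu_t$, which proves (\ref{gupper}).

\medskip\noindent\textbf{Step III: counting.} There are $\prod_{t\in G}|W_t|^K$ choices of the $y$'s, and at most $C^{\eps nK}$ choices of connectors. Given the connectors, $w'$ determines the $y$'s, since their lengths are fixed. So at least $(C^{-\eps n}\prod_{t\in G}|W_t|)^K$ distinct words satisfy (\ref{flower}) and (\ref{gupper}). Summing $f^2/g$ over them proves the lemma.
\end{proof}

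\begin{theorem}\label{growth}
Let $F_n$ be as in (\ref{F}), and suppose that $F_n>0$ for infinitely many $n$. Then $\Lambda=\limsup n^{-1}\log F_n$ is finite, and for every $\delta>0$ and all large $N$,
$$\boxed{\ \max_{N\le j\le(1+\delta)N}F_j\ \ge\ e^{(\Lambda-\delta)N}.\ }$$
\end{theorem}

\begin{proof}
Clearly $F_n\le C^n$ for $n\ge1$. Lemma~\ref{pump}, applied with a small $\eps$ to one long word with $f(w)\ne0$, gives $\Lambda>-\infty$.

Let $\eps$ be small. Below, $\omega(\eps)$ denotes quantities that do not depend on $n$ and tend to $0$ with $\eps$. Choose $n\ge n_0(\eps)$ with $F_n\ge e^{(\Lambda-\eps)n}$. Since $g(w)\ge C^{-n}$ whenever $f(w)\ne0$, there is $C_1$, independent of $\eps$ and $n$, such that the words with $|f(w)|\ge C_1^{-n}$ contribute at least $F_n/2$. For such a word, (\ref{fupper}) and $\beta_t\le C^{|u_t|}$ imply
$$\sum_{t\in G}|\log\beta_t|\le Cn .$$

Define the \emph{type} of such a word to consist of:
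\begin{itemize}
\item the positions of its pieces, the patterns $e_t$ and the labels $\sigma_t$;
\item the letters outside the active pieces;
\item the integers $\lfloor\log_2\beta_t\rfloor$ and $\lfloor\log_2M_{u_t}(i,j)\rfloor$, for $t\in G$ and $e_t(i,j)=1$.
\end{itemize}
The positions are given by at most $2\eps n$ cut points. The patterns, labels and letters have at most $C^{\eps n}$ values. The integers form a vector with $p\le C\eps n$ coordinates and $\ell^1$ norm at most $Cn$, and there are at most $2^p\binom{\lceil Cn\rceil+p}{p}$ such vectors. So the number of types is at most $e^{\omega(\eps)n}$.

Take a type with the largest contribution to $F_n$, and in it a word $w$ maximizing $f^2/g$. Every word of this type is obtained from $w$ by replacing each active $u_t$ with a member of $W_t$. By (\ref{fupper}),
$$\frac{F_n}2\le e^{\omega(\eps)n}\,\frac{f(w)^2}{g(w)}\prod_{t\in G}|W_t|\le e^{\omega(\eps)n}C^{\eps n}\,\Theta(w).$$
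The right side of Lemma~\ref{pump} is therefore at least $C_w^{-1}e^{(\Lambda-\omega(\eps))Kn}$.

Keep $w$ fixed and take $K=\lceil N/((1-C\eps)n)\rceil$, with $C$ as in that lemma. If $\eps$ is small enough and $N$ is large, the range of summation lies in $[N,(1+\delta)N]$. It has $O(N)$ terms, and $Kn/N\to1/(1-C\eps)$. The theorem follows by choosing $\eps$ small in terms of $\delta$.
\end{proof}

\subsection{The Memory Exponents}

We need an auxiliary upper bound to exclude the value $\gamma=0$. Its proof adapts the submultiplicativity argument that Benoist, Fraas, Pautrat \& Pellegrini \cite{BFPP} use for quantum trajectories.

\begin{lemma}\label{upper}
For a lumped chain, $\limsup\eta^{-1}\log T_\eta<0$.
\end{lemma}

\begin{proof}
Let $V_\eta=\sum_{i,j}\sum_{|a|=\eta}|D_{ij}(a)|^{1/2}$. We have
$$|D_{ij}(a)|=P(a)\,|\mathbf O_a(i,j)-\mathbf E_a(i,j)|\le P(a)^2 .$$
Together with the Cauchy--Schwarz inequality, this gives $T_\eta\le V_\eta\le m(2T_\eta)^{1/4}$. So $V_\eta\to0$, by (\ref{tail}) and (\ref{IT}).

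For each $D_{ij}$ that is not identically zero, take a representation $\mathbf aB_a\mathbf b$ of least dimension. The vectors $\mathbf aB_u$ then span the row space and the vectors $B_v\mathbf b$ span the column space. Hence $\|B_a\|\le C\sum|D_{ij}(uav)|$, the sum being over a fixed finite set of pairs $(u,v)$. It follows that $\sum_{|a|=\eta}\|B_a\|^{1/2}$ tends to zero. This sequence is submultiplicative, so it decays geometrically. Therefore $V_\eta$ and $T_\eta$ do too.
\end{proof}

\begin{theorem}\label{exponent}
Let $\mathbb X$ be a lumped chain of infinite order. There are $\gamma\in(0,\infty)$ and $\gamma_2\in[0,\gamma]$ such that
$$\boxed{\ \lim_{k\to\infty}\frac1k\log(h_k-h)=-\gamma,\qquad
\lim_{k\to\infty}\frac1k\log\sup_{\eta\ge k}\Delta_\eta=-\gamma_2 .\ }$$
\end{theorem}

\begin{proof}
By (\ref{quot}), $T_\eta$ is a sum of $m^2$ sequences of the form (\ref{F}). At least one of them is positive infinitely often. Put $-\gamma=\limsup\eta^{-1}\log T_\eta$. Then $\gamma<\infty$ by Theorem~\ref{growth}, and $\gamma>0$ by Lemma~\ref{upper}. From (\ref{tail}) and (\ref{IT}) we get $h_k-h\le e^{-\gamma k+o(k)}$.

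Apply Theorem~\ref{growth} to a summand whose growth rate is $-\gamma$. For each $\delta>0$ and every large $k$, it gives $\eta\ge k$ with $T_\eta\ge e^{-(\gamma+\delta)k}$. Since $h_k-h\ge I_\eta\ge T_\eta/C$, the first limit follows.

Put $-\gamma_2=\limsup\eta^{-1}\log\Delta_\eta$. As $T_\eta\le\Delta_\eta\le m-1$, we have $0\le\gamma_2\le\gamma$ and $\sup_{\eta\ge k}\Delta_\eta\le e^{-\gamma_2k+o(k)}$. The matching lower bound again comes from (\ref{quot}) and Theorem~\ref{growth}.
\end{proof}

\section{Penalized Order Estimators}

For a sample $X_1^n$ and $0\le k<n$, let
$$\widehat L_n(k)=\max_Q\prod_{t=k+1}^nQ(X_t\mid X_{t-k}^{t-1}),$$
the maximum being over all transition probabilities of order $k$.

\begin{definition}
Given $c_n>0$, the estimated order is
$$\hk_n=\operatorname*{argmin}_{0\le k<n}\big\{-\log\widehat L_n(k)+(m-1)m^kc_n\big\}.$$
For $y>0$, the oracle order is
$$\kappa^*(y)=\operatorname*{argmin}_{k\ge0}\big\{y\,h_k+(m-1)m^k\big\}.$$
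In both cases the smallest minimizer is taken.
\end{definition}

AIC has $c_n=1$ and BIC has $c_n=\frac12\log n$. The EDC penalties of \cite{Zhao} satisfy $c_n/\log\log n\to\infty$, and the one used in \cite{BGR} is a multiple of $\log\log n$. The order $\kappa^*(n/c_n)$ is the oracle of \cite{Talata}, with $nh_k$ in place of $(n-k)h_k$.

Comparing minimizers shows that $\kappa^*$ is nondecreasing and that $\hk_n$ is nonincreasing in $c_n$. Comparison with $k=0$ gives
\begin{equation}\label{range}
m^{\kappa^*(y)}\le1+y\log m,\qquad m^{\hk_n}\le1+(n/c_n)\log m .
\end{equation}
From now on, constants depend only on the law of $\mathbb X$.

\subsection{Uniform Estimate of the Likelihood Gain}

We use Talagrand's inequality in the form given by Bousquet \cite{Bousquet}. Let $\xi_1,\dots,\xi_J$ be independent, identically distributed, centered vectors in a finite-dimensional space, and let $\|\xi\|=\sup_{f\in\mathcal F}|\langle\xi,f\rangle|$. If $\|\xi_1\|\le b$ and $J\sup_{f\in\mathcal F}\operatorname{Var}\langle\xi_1,f\rangle\le v$, then $U_J=\|\xi_1+\dots+\xi_J\|$ satisfies
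\begin{equation}\label{talagrand}
P\big(U_J>2\,\Ex U_J+\sqrt{2vx}+2bx\big)\le e^{-x},\qquad x>0 .
\end{equation}
We also use Etemadi's inequality \cite{Etemadi},
$$P\Big(\max_{j\le J}U_j>3u\Big)\le3\max_{j\le J}P(U_j>u),$$
and two standard facts about a past and a future at distance $j$ \cite{Bradley}. Their joint law is within $\phi(j)$ of the product law in total variation, and their maximal correlation is at most $2\phi(j)^{1/2}$.

For a function $f$ on the words of length $l+1$ and positive probability, put
$$\Ex f=\sum_wP(w)f(w),\qquad R_t(f)=\sum_{s=1}^t\big(f(X_s^{s+l})-\Ex f\big).$$

\begin{lemma}\label{conc}
Assume (L) and (M). Let $N$ be large, $0\le l\le\log_mN$ and $x=l+2\log\log N$. Let $\mathcal F$ be a set of such functions with $\Ex f^2\le\sigma^2$ and $|f|\le(\log N)^2$. Outside an event of probability at most $Ce^{-x}+C/N$,
$$\max_{t\le N}\sup_{f\in\mathcal F}|R_t(f)|\le C\sigma\sqrt{N\big(m^l+(l+1)x\big)}+m^l .$$
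If $\mathcal F$ has one element, the term $m^l$ under the root can be omitted.
\end{lemma}

\begin{proof}
Cut the times $s\le N$ into blocks of length $\ell=\lceil C\log N\rceil$, chosen so that $\phi(\ell-l)\le N^{-2}$. Let $\xi_j$ be the vector of centered counts of the words $X_s^{s+l}$ in the $j$th complete block. The joint law of the odd-numbered $\xi_j$ is within $1/N$ of a product law in total variation. The same holds for the even-numbered ones.

Consider occurrences of a word $w$ at two times at distance $j\geq1$. If $j>l$, their covariance is at most $P(w)\phi(j-l)$. If $j\le l$, it is at most $P(w)$, and it can be positive only when $w$ has period $j$. Only $m^j$ words have that period. Hence
$$\sum_w\frac{\operatorname{Var}\xi_1(w)}{P(w)}\le\ell\Big(m^{l+1}+2\sum_{j=1}^lm^j+2m^{l+1}\sum_{j\ge1}\phi(j)\Big)\le C\ell m^l .$$
By the Cauchy--Schwarz inequality, a sum of $J\le N/\ell$ independent copies of $\xi_1$ has $\Ex U_J\le C\sigma\sqrt{Nm^l}$.

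The correlation bound gives $\operatorname{Var}\langle\xi_1,f\rangle\le C\ell(l+1)\sigma^2$, so we may take $v=CN(l+1)\sigma^2$. For a single function we also have $\Ex U_J\le\sqrt v$. Finally $\|\xi_1\|\le2\ell b_0$, where $b_0=\sup_{\mathcal F}\max|f|$, and the same bound holds for an incomplete block.

Now (\ref{talagrand}) and Etemadi's inequality give the assertion, with $Cb_0\ell x$ in place of the final $m^l$. If $l>\sqrt{\log N}$, this term is at most $C(\log N)^4\le m^l$. If $l\le\sqrt{\log N}$, we use $b_0\le\sigma e^{\tau(l+1)/2}$, which follows from (L). The term is then at most $\sigma\sqrt N$.
\end{proof}

\begin{lemma}\label{gain}
Assume (L) and (M), and let $\eps>0$. There is $C_\eps$ such that, almost surely, for all large $n$ and all $0\le k<l\le\log_mn$,
$$\Big|\log\frac{\widehat L_n(l)}{\widehat L_n(k)}-n(h_k-h_l)\Big|\le\eps\,n(h_k-h_l)+C_\eps\big(m^l+l^2\log\log n\big).$$
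\end{lemma}

\begin{proof}
Let $N$ be the power of $2$ with $N/2<n\le N$. For each $N$ and each word length $l+1$, we shall apply Lemma~\ref{conc} to at most $l+1$ classes. The exceptional probabilities are summable over these classes and over dyadic $N$. By the Borel--Cantelli lemma, all the resulting bounds hold for large $n$, almost surely.

\medskip\noindent\textbf{Step I: the gain from fitting.} For $k\le\log_mn$ put
$$J_k=\log\widehat L_n(k)-\sum_{s=k+1}^n\log p(X_s\mid X_{s-k}^{s-1}).$$
Let $t=n-k\ge N/4$, and write the number of occurrences of $w\in E^{k+1}$ in the sample as $tP(w)(1+y_w)$. The chain rule for relative entropy gives
$$0\le J_k\le t\sum_wP(w)\,\psi(1+y_w).$$
Let $\psi^*(u)=e^{|u|}-1-|u|$. For $y\ge-1$,
$$\psi(1+y)\le3\psi(1+|y|)=3\sup_u\{yu-\psi^*(u)\}.$$
Hence
$$J_k\le3\sup_f\big\{R_t(f)-\Gamma(f)\big\},\qquad\text{where }\ \Gamma(f)=\tfrac N4\,\Ex\psi^*(f).$$

Take $x=k+2\log\log N$, $A=C_1(m^k+(k+1)x)$ and $\mathcal F=\{f:\Gamma(f)\le A\}$. Members of $\mathcal F$ satisfy $\Ex f^2\le8A/N$. By (L), they also satisfy $|f|\le(\log N)^2$ for large $N$. If the constant $C_1$ is large enough, Lemma~\ref{conc} gives $\sup_{\mathcal F}|R_t(f)|\le A$.

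If $\Gamma(f)=\lambda A$ with $\lambda>1$, then $f/\lambda\in\mathcal F$ by convexity, so $R_t(f)\le\Gamma(f)$. Therefore
\begin{equation}\label{J}
0\le J_k\le3A\le C\big(m^k+(k+1)\log\log n\big).
\end{equation}

\medskip\noindent\textbf{Step II: the gain from memory.} For $w\in E^{l+1}$ with $P(w)>0$, let
$$f(w)=\log\frac{p(w_{l+1}\mid w_1^l)}{p(w_{l+1}\mid w_{l-k+1}^l)},\qquad H=\Ex f=h_k-h_l .$$
By (L), $|f|\le\tau(l+1)$, so Lemma~\ref{compare} gives $\Ex f^2\le ClH$. Lemma~\ref{conc} for this one function yields
\begin{equation}\label{R}
\begin{aligned}
|R_{n-l}(f)|&\le C\sqrt{nH\,l^2(l+\log\log n)}+m^l\\
&\le\eps nH+C_\eps\big(m^l+l^2\log\log n\big).
\end{aligned}
\end{equation}
Finally,
$$\log\frac{\widehat L_n(l)}{\widehat L_n(k)}=J_l-J_k+(n-l)H+R_{n-l}(f)-\sum_{s=k+1}^l\log p(X_s\mid X_{s-k}^{s-1}).$$
The last sum has modulus at most $\tau l^2$, and $lH\le l\log m$. The lemma follows from (\ref{J}) and (\ref{R}).
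\end{proof}

\subsection{The Selected Order}

\begin{theorem}\label{oracle}
Let $\mathbb X$ be stationary and satisfy (L) and (M). Put $y_n=n/c_n$ and suppose that
\begin{equation}\label{pen}
c_n\to\infty,\qquad\frac{c_n\,m^{\kappa^*(y_n/2)/2}}{\log\log n}\to\infty .
\end{equation}
This holds in particular if $c_n/\log\log n\to\infty$. Then for every $\eps\in(0,1/2)$, almost surely, for all large $n$,
$$\boxed{\ \kappa^*\big((1-\eps)y_n\big)\ \le\ \hk_n\ \le\ \kappa^*\big((1+\eps)y_n\big).\ }$$
\end{theorem}

\begin{proof}
By (\ref{range}), all three orders are at most $\log_mn$ for large $n$. For $k<l$ put
$$\mathcal G=\log\frac{\widehat L_n(l)}{\widehat L_n(k)},\qquad H=h_k-h_l,\qquad \Pi=(m-1)(m^l-m^k)c_n\ge\tfrac12m^lc_n .$$
Since $l^2\le Cm^{l/2}$, Lemma~\ref{gain} and (\ref{pen}) give
$$|\mathcal G-nH|\le\tfrac\eps2\,nH+o(\Pi),$$
uniformly over $k<l$ with $\kappa^*(y_n/2)\le l\le\log_mn$. In both cases below, $l$ lies in this range.

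\medskip\noindent\textbf{Case I:} $l=\hk_n>k=\kappa^*((1+\eps)y_n)$. The definitions give $\mathcal G\ge\Pi$ and $(1+\eps)nH\le\Pi$. But then $\mathcal G\le\frac{1+\eps/2}{1+\eps}\Pi+o(\Pi)$, which is impossible for large $n$.

\medskip\noindent\textbf{Case II:} $k=\hk_n<l=\kappa^*((1-\eps)y_n)$. Now $\mathcal G\le\Pi$ and $(1-\eps)nH\ge\Pi$. But then $\mathcal G\ge\frac{1-\eps/2}{1-\eps}\Pi-o(\Pi)$, which is again impossible for large $n$.
\end{proof}

\begin{corollary}\label{density}
Under (L) and (M), the BIC order almost surely satisfies
$$\sum_{2\le n\le N}\frac1n\,1\big\{\hk_n\ne\kappa^*(2n/\log n)\big\}=o(\log N).$$
\end{corollary}

\begin{proof}
Fix $\eps\in(0,1/2)$. If $n$ is large and $\hk_n\ne\kappa^*(y_n)$, then $\kappa^*$ has a jump in $[(1-\eps)y_n,(1+\eps)y_n]$. By (\ref{range}), at most $C\log N$ jumps are involved for $n\le N$. For each jump, the corresponding large $n$ form an interval on which $\sum1/n\le C\eps$. So the sum is at most $C\eps\log N+O(1)$, and $\eps$ is arbitrary.
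\end{proof}

\begin{theorem}\label{law}
Let $\mathbb X$ be a lumped chain of infinite order whose underlying chain is irreducible and aperiodic, and let $\gamma$ be its exponent from Theorem~\ref{exponent}. If $c_n\to\infty$ and $\log c_n/\log n\to\vartheta\in[0,1)$, then
$$\boxed{\ P\Big(\lim_{n\to\infty}\frac{\hk_n}{\log n}=\frac{1-\vartheta}{\gamma+\log m}\Big)=1 .\ }$$
For AIC, $\liminf\hk_n/\log n\ge1/(\gamma+\log m)$ almost surely.
\end{theorem}

\begin{proof}
Put $\rho=1/(\gamma+\log m)$. The order $k=\kappa^*(y)$ minimizes $y(h_k-h)+(m-1)m^k$. By Theorem~\ref{exponent}, the value of this expression at $\lfloor\rho\log y\rfloor$ is $y^{\rho\log m+o(1)}$ as $y\to\infty$. Hence
$$m^k\le y^{\rho\log m+o(1)},\qquad h_k-h\le y^{-\rho\gamma+o(1)} .$$
The first inequality gives $k\le(\rho+o(1))\log y$. The second forces $k\to\infty$, and then Theorem~\ref{exponent} gives $k\ge(\rho-o(1))\log y$.

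Thus $\kappa^*(y)\sim\rho\log y$. Since $\log y_n\sim(1-\vartheta)\log n$, condition (\ref{pen}) holds, and Theorem~\ref{oracle} gives the limit. The last assertion holds because the AIC order is at least the BIC order once $\log n\ge2$.
\end{proof}

\section{Examples}

\textbf{Case I: A chain with missing observations.}

Let $\{Y_t\}$ be a symmetric two-state chain with second eigenvalue $\lambda$, $0<|\lambda|<1$. Replace each symbol independently by $*$ with probability $q\in(0,1)$, so that $m=3$. An unerased symbol makes past and future independent, so only the word $*^\eta$ contributes to $I_\eta$. Thus
$$I_\eta=q^\eta(1-q)^2\,I(Y_0;Y_{\eta+1})\sim\tfrac12(1-q)^2\lambda^2\,(q\lambda^2)^\eta ,$$
and $\gamma=-\log(q\lambda^2)$. The BIC order is almost surely asymptotic to $\log n/\log(3/(q\lambda^2))$.

Theorem~\ref{oracle} gives more. Since $I_k$ decreases, $\kappa^*(y)>k$ exactly when $yI_k>4\cdot3^k$. So, almost surely as $k\to\infty$, BIC passes from order $k$ to order $k+1$ at sample sizes satisfying
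$$\frac n{\log n}\sim\frac4{(1-q)^2\lambda^2}\Big(\frac3{q\lambda^2}\Big)^k .$$
For $q=\lambda=1/2$, each further unit of order asymptotically takes $24$ times as much data. Counting parameters alone would suggest a factor of $3$.

\bigskip\noindent\textbf{Case II: The two exponents can differ.}

Take $0<q<p<1$ and the chain on $\{1,2,A,B\}$ with transition matrix
$$\begin{bmatrix}0&1/2&1/2&0\\ 1/2&0&0&1/2\\ 1-p&0&p&0\\ 0&1-q&0&q\end{bmatrix}.$$
Merge $A$ and $B$ into the symbol $0$. For $\eta\geq1$ only $a=0^\eta$ contributes, and $\mathbf O_a=p^\eta U+q^\eta V$. Here $U$ and $V$ are fixed tables of rank one, with supports $\{0,1\}^2$ and $\{0,2\}^2$. So $D_{ij}(a)=c_{ij}(pq)^\eta$ for constants $c_{ij}$, and $c_{22}>0$.

In (\ref{quot}), the cell $(2,2)$ contributes a term of exact order $p^\eta$ to $\Delta_\eta$ and one of exact order $q^\eta$ to $T_\eta$. In the other direction, $\Delta_\eta\le2P(a)\le Cp^\eta$ and $T_\eta\le\sum_{i,j}|D_{ij}(a)|/P(a)\le Cq^\eta$. Therefore
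$$\gamma_2=\log(1/p)<\log(1/q)=\gamma .$$
Relative entropy and the $\chi^2$-divergence are equivalent near a fixed positive table, but here they give different memory exponents. The growth of the BIC order is governed by $\gamma$.

\bigskip\noindent\textbf{Case III: Single levels need not have an exponent.}

Place two independent copies of the process of Case~I on the even and the odd times. The result is a lumped chain of infinite order with $I_\eta=\Delta_\eta=0$ for every even $\eta$. So the tail sum and the supremum in Theorem~\ref{exponent} cannot be replaced by individual levels.

\section{Conclusion}

The consistency theory for order estimators, from the early tests \cite{Bartlett,AG} to the penalized criteria \cite{Katz,CS,Zhao}, presupposes a finite order. Talata \cite{Talata} bounded the growth of these criteria when that assumption fails.

Under (L) and (M), we have shown that BIC follows a deterministic oracle and agrees with it for a set of sample sizes of logarithmic density one. For infinite-order lumpings of irreducible aperiodic chains, the oracle grows like $\log n/(\gamma+\log m)$, where $\gamma$ is the exact decay exponent of $h_k-h$. On such data, the quantity $\log n/\hk_n-\log m$ computed from BIC is a strongly consistent estimator of $\gamma$. We have not obtained the matching upper bound for AIC, nor a general formula for $\gamma$ in terms of the transition matrix.

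\begin{thebibliography}{99}
\bibitem{Albert} A.A. Albert, \emph{Structure of Algebras}, AMS Colloquium Publications 24, 1939, Chapter III.
\bibitem{AG} T.W. Anderson and L.A. Goodman, Statistical inference about Markov chains, \emph{Ann. Math. Statist.} 28 (1957).
\bibitem{BGR} A.R. Baigorri, C.R. Gon\c{c}alves and P.A.A. Resende, Markov chain order estimation and $\chi^2$-divergence measure, arXiv:0910.0264.
\bibitem{Bartlett} M.S. Bartlett, The frequency goodness of fit test for probability chains, \emph{Proc. Cambridge Philos. Soc.} 47 (1951).
\bibitem{Beal} M.-P. B\'eal, V. Jug\'e, E. Gilburg, J. Mairesse and D. Perrin, Sofic measures, arXiv:2604.11212.
\bibitem{BFPP} T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, Invariant measure for quantum trajectories, \emph{Probab. Theory Related Fields} 174 (2019).
\bibitem{Birch} J.J. Birch, Approximations for the entropy for functions of Markov chains, \emph{Ann. Math. Statist.} 33 (1962).
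\bibitem{Bousquet} O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, \emph{C. R. Math. Acad. Sci. Paris} 334 (2002).
\bibitem{Bradley} R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, \emph{Probab. Surveys} 2 (2005).
\bibitem{CD} T. Colcombet and L. Daviaud, Approximate comparison of distance automata, \emph{Proc. STACS} (2013).
\bibitem{CS} I. Csisz\'ar and P.C. Shields, The consistency of the BIC Markov order estimator, \emph{Ann. Statist.} 28 (2000).
\bibitem{Etemadi} N. Etemadi, On some classical results in probability theory, \emph{Sankhy\=a Ser. A} 47 (1985).
\bibitem{Feng} D.-J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices, \emph{Israel J. Math.} 170 (2009).
\bibitem{vH} R. van Handel, On the minimal penalty for Markov order estimation, \emph{Probab. Theory Related Fields} 150 (2011).
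\bibitem{HK} E.J. Hannan and L. Kavalieris, Regression, autoregression models, \emph{J. Time Ser. Anal.} 7 (1986).
\bibitem{Katz} R.W. Katz, On some criteria for estimating the order of a Markov chain, \emph{Technometrics} 23 (1981).
\bibitem{Simon} I. Simon, Factorization forests of finite height, \emph{Theoret. Comput. Sci.} 72 (1990).
\bibitem{Talata} Zs. Talata, Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes, \emph{Bernoulli} 19 (2013).
\bibitem{Tong} H. Tong, Determination of the order of a Markov chain by Akaike's information criterion, \emph{J. Appl. Probab.} 12 (1975).
\bibitem{Travers} N.F. Travers, Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition, \emph{Stochastic Process. Appl.} 124 (2014).
\bibitem{Zhao} L.C. Zhao, C.C.Y. Dorea and C.R. Gon\c{c}alves, On determination of the order of a Markov chain, \emph{Stat. Inference Stoch. Process.} 4 (2001).
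\end{thebibliography}

\end{document}
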